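# Distance to Breakdown of the Latouche–Ramaswami Algorithm for a Nonsymmetric Algebraic Riccati Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $m\times n$ algebraic Riccati equation associated with an irreducible singular $M$-matrix with zero row sums can be solved by the Latouche–Ramaswami algorithm, with or without a shift. Guo and Higham showed that the shifted algorithm can be run so that the matrices it inverts, its pivots, are all nonsingular. We determine how far this can be strengthened to a bound on their condition numbers. Without a shift, the inverse of the $k$th pivot has $\infty$-norm at most $\min\{16\cdot2^k,\ 53\min(m,n)+37\}$, whatever the coefficients. Examples attain this bound up to an absolute factor for all $k,m,n$. With a shift, no bound in terms of $m$ and $n$ exists. We construct $4\times4$ matrices, depending on a small $\epsilon$, for which every nonnegative shift vector and every permitted scaling parameter lead to a pivot with condition number at least $c\epsilon^{-2}$ before the error falls below $c\epsilon$. The shifted approximations can nevertheless be obtained from the unshifted pivots by a rank-one correction. Finally, when the minimal solution is substochastic, the shifted procedure with a fixed positive shift vector can need arbitrarily many more steps than the unshifted algorithm.

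**Key words.** nonsymmetric algebraic Riccati equation, $M$-matrix, Latouche–Ramaswami algorithm, shifts, breakdown, condition number, lower bounds

**AMS subject classifications.** 15A24, 60J22, 65F35, 65H10

## 1. Introduction

This paper concerns the computation of the minimal nonnegative solution $S\in\mathbb R^{m\times n}$ of

$$XCX-XD-AX+B=0,\qquad\text{where}\quad M=\begin{bmatrix}D&-C\\-B&A\end{bmatrix}\tag{1.1}$$

is an irreducible singular $M$-matrix with $Me=0$. Here $e$ is the vector of ones. We write $(u_1^T\ u_2^T)$ for a positive left null vector of $M$. The solution $S$ is stochastic exactly when $u_1^Te\ge u_2^Te$ [10, Thm. 3.4], and equality is called the critical case. All norms are $\infty$-norms, and $\kappa(W)=\|W\|\,\|W^{-1}\|$.

Let $\theta\ge\theta_*=\max_iM_{ii}$, partition the stochastic matrix $P=I-M/\theta$ like $M$, and put

$$A_0=\begin{bmatrix}P_{11}&0\\ \frac12P_{21}&0\end{bmatrix},\quad A_1=\begin{bmatrix}0&P_{12}\\0&\frac12P_{22}\end{bmatrix},\quad A_2=\begin{bmatrix}0&0\\0&\frac12I\end{bmatrix}.\tag{1.2}$$

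By a result of Ramaswami [17] (see [10, Prop. 4.1]), the minimal nonnegative solution of $G=A_0+A_1G+A_2G^2$ is

$$G=\begin{bmatrix}P_{11}+P_{12}S&0\\S&0\end{bmatrix}.\tag{1.3}$$

The Latouche–Ramaswami (LR) algorithm [16] starts from $G_0=L_0=(I-A_1)^{-1}A_0$ and $T_0=H_0=(I-A_1)^{-1}A_2$ and computes

$$\begin{gathered}W_k=I-H_kL_k-L_kH_k,\qquad L_{k+1}=W_k^{-1}L_k^2,\qquad H_{k+1}=W_k^{-1}H_k^2,\\ G_{k+1}=G_k+T_kL_{k+1},\qquad T_{k+1}=T_kH_{k+1}.\end{gathered}$$

The $(2,1)$ block $S_k$ of $G_k$ approximates $S$. We call $W_k$ the $k$th *pivot*. Its distance to the singular matrices is $1/\|W_k^{-1}\|$.

The shift of He, Meini, and Rhee [12] uses a vector $v\ge0$ with $v^Te=1$ and applies the same recurrences to

$$B_0=A_0(I-ev^T),\qquad B_1=A_1+A_2ev^T,\qquad B_2=A_2.$$

Hats mark the resulting matrices, except that $\widehat S_k$ denotes the $(2,1)$ block of $\widehat G_k+ev^T$. The usual choice is $v=(p^T\ 0)^T$ with $0<p\in\mathbb R^n$. For stochastic $S$ it gives quadratic convergence, even in the critical case, provided that no pivot is singular [9]. Building on work of Bini, Meini, and Spitkovsky [5], Guo and Higham [10, Thm. 4.4] proved that none is, assuming $\theta>\theta_*$ in one exceptional configuration. Their theorem does not say how nearly singular a pivot can be.

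To our knowledge, no bound independent of the data has been available even without a shift. The behavior as $k\to\infty$ for a fixed problem is studied in [8, 9, 16]. Classical estimates for cyclic reduction require block diagonal dominance [13] or treat scalar tridiagonal systems [2]. The accurate LR algorithms of [7, 19], like the methods collected in [14], use subtraction-free elimination to become insensitive to the conditioning of the pivots. In the structure-preserving doubling algorithm, the matrices to be inverted tend to singular limits in the critical case [11]. The shift is usually credited with improving the conditioning of the equation itself [4].

Our first result is that the unshifted pivots are always well conditioned. For all $k,m,n$,

$$\tfrac1{100}\min(2^k,m,n)\ \le\ \sup_{M,\ \theta\ge\theta_*}\|W_k^{-1}\|\ \le\ \min\{16\cdot2^k,\ 53\min(m,n)+37\}.\tag{1.4}$$

The upper bound is proved in section 2, together with a version for general quasi-birth-death processes. The lower bound is proved in section 3.

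Our second result, in section 4, is that the shift destroys this property, even if $v\ge0$ and $\theta\ge\theta_*$ are chosen with full knowledge of $M$. For $m=n=2$, stochastic $S$, and a fixed $p>0$, the worst case of $\kappa(\widehat W_k)$ has exact order $4^k$. The same analysis shows how to compute $\widehat S_k$ without the shifted pivots, and gives an example in which shifting delays convergence.

The proofs use the Markov chain $(X_t,J_t)$, with level $X_t\in\mathbb Z$ and phase $J_t$, that moves from $(x,i)$ to $(x+l-1,j)$ with probability $(A_l)_{ij}$. Call a triple of nonnegative square matrices $A_0,A_1,A_2$ *admissible* if its sum is stochastic and the chain leaves every finite set of levels almost surely, from every initial state.

The triple (1.2) is admissible for every stochastic $P$. Indeed, call the first $n$ phases *down phases* and the others *up phases*. The level falls at each step while the chain remains in down phases, and from an up phase it rises $j$ times in succession with probability $2^{-j}$.

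Throughout, $K=2^k$. We use the following facts from [16]. They follow from the strong Markov property and do not require irreducibility.

**Theorem 1.1.** *For an admissible triple the LR algorithm is well defined, and the following hold.*

(a) *$(L_k)_{ij}$ and $(H_k)_{ij}$ are the probabilities that the chain started at $(0,i)$ leaves the levels $(-K,K)$ at $(-K,j)$ and at $(K,j)$, respectively. In particular, $(L_k+H_k)e=e$.*

(b) *$(T_k)_{ij}$ is the probability that the chain started at $(1,i)$ leaves the levels $(0,2K)$ at $(2K,j)$.*

(c) *$(G^\ell)_{ij}$ is the probability that the chain started at $(0,i)$ first reaches level $-\ell$ in phase $j$, and $G=G_k+T_kG^{2K}$.*

## 2. Upper bounds for the LR algorithm

Fix an admissible triple and start the chain at level $0$. Let $\tau$ be the first time that $|X_t|=2K$. Since there are finitely many states between these levels, $\mathbb E\tau<\infty$.

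Put $\sigma_0=0$, and let $\sigma_{l+1}$ be the first time after $\sigma_l$ at which the level differs from $X_{\sigma_l}$ by $K$. We call the path between these two times a *leg*; it is either ascending or descending. The time $\tau$ is the end of a leg.

Let $N$ be the number of legs that end at level $0$ before time $\tau$. By Theorem 1.1(a), the probability that $N\ge j$ from phase $i$ is the $i$th entry of $(I-W_k)^je$. Summing over $j\ge0$ gives

$$\|W_k^{-1}\|=1+\max_i\mathbb E_iN.\tag{2.1}$$

Also $\|W_k\|\le2$. At least $N$ ascending legs are completed by time $\tau$, so it suffices to bound the expected number of these.

It is standard to turn the level, less its mean drift, into a martingale by adding a solution of Poisson's equation [3]. That solution can be arbitrarily large, so we clip the equation. The resulting fixed-point equation is of the kind found in stopping games [6].

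**Lemma 2.1.** *Let $c\ge0$. There is a vector $g$ with the following property. Put $Y_t=X_t+g(J_t)$, and let $a(i)$ be the expected increment of $Y_t$ from phase $i$. Then, for every initial phase,*

$$\mathbb E\sum_{t<\tau}\Big((Y_{t+1}-Y_t)^2+c\,|a(J_t)|\Big)\le(4K-1+c/2)^2.$$

*Proof.* Let $\gamma=2K-1+c/2$ and $F(g)=(A_0+A_1+A_2)g+(A_2-A_0)e$. The map that applies $F$ and then clips each entry to $[-\gamma,\gamma]$ has a fixed point $g$, by Brouwer's theorem. We have $a=F(g)-g$. Thus $a(i)>0$ forces $g(i)=\gamma$, and $a(i)<0$ forces $g(i)=-\gamma$.

For $t<\tau$ we have $|X_t|\le2K-1$, and hence $2Y_ta(J_t)\ge c|a(J_t)|$. Conditionally on the history $\mathcal F_t$ up to such a time,

$$\mathbb E[Y_{t+1}^2-Y_t^2\mid\mathcal F_t]\ge\mathbb E[(Y_{t+1}-Y_t)^2\mid\mathcal F_t]+c|a(J_t)|.$$

Sum over $t<\tau$, take expectations, and use $|Y_\tau|\le2K+\gamma$. ∎

The next lemma shows that no choice of $g$ can hide a long ascent through few phases. The idea is related to the martingale proof by Aldous and Shepp [1] that the Erlang distribution is the least variable phase-type distribution; see [18] for discrete time.

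**Lemma 2.2.** *Let $j_0,\dots,j_K$ be phases such that $j_1,\dots,j_K$ take at most $r<K$ values. Suppose that real numbers $z_h,\alpha_h$ satisfy*

$$z_h+\alpha_h=1+g(j_h)-g(j_{h-1}),\qquad h=1,\dots,K.$$

*Then, with $Q=\sum_{h=1}^Kz_h^2+\big(\sum_{h=1}^Kz_h\big)^2$,*

$$K-r\le2\sum_{h=1}^K|\alpha_h|+\frac{r+1}{K+1}\,Q.$$

*Proof.* Delete cycles from the walk $j_0,\dots,j_K$ until no phase is repeated. At most $r$ steps remain, so the set $\mathcal I$ of deleted steps has $q\ge K-r$ elements. The differences of $g$ cancel around each cycle. Therefore

$$y:=\sum_{h\in\mathcal I}z_h\ge q-\sum_h|\alpha_h|.$$

Put $z_0=-\sum_{h\ge1}z_h$. Then $y=\sum_{h=0}^K\big(\mathbf 1_{\mathcal I}(h)-\frac q{K+1}\big)z_h$, and the Cauchy–Schwarz inequality gives

$$y^2\le\frac{q(K+1-q)}{K+1}\,Q\le q\,\frac{r+1}{K+1}\,Q.$$

On the other hand, $y^2\ge2qy-q^2\ge q^2-2q\sum_h|\alpha_h|$. Combine the two inequalities and divide by $q$. ∎

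**Theorem 2.3.** *Let $(A_0,A_1,A_2)$ be an admissible triple of any order, and suppose that $A_0$ or $A_2$ has at most $r$ nonzero columns, where $1\le r<2^k$. Then*

$$\|W_k^{-1}\|\le37(r+1)\,\frac{2^k}{2^k-r}.$$

*Proof.* Exchanging $A_0$ and $A_2$ does not change $W_k$, so we may assume that the hypothesis holds for $A_2$. Apply Lemma 2.1 with $c=(K+1)/(r+1)$. The process $Z_t=Y_t-Y_0-\sum_{s<t}a(J_s)$ is a martingale. Since a variance is at most the corresponding second moment,

$$\mathbb EZ_\tau^2+c\,\mathbb E\sum_{t<\tau}|a(J_t)|\le(4K-1+c/2)^2.\tag{2.2}$$

For $0\le h\le K$, let $\sigma_{l,h}$ be the first time in $[\sigma_l,\sigma_{l+1}]$ at which the level is $X_{\sigma_l}+h$, or $\sigma_{l+1}$ if there is no such time. These are stopping times, with $\sigma_l=\sigma_{l,0}\le\dots\le\sigma_{l,K}=\sigma_{l+1}$. Put

$$Q_l=\sum_{h=1}^K(Z_{\sigma_{l,h}}-Z_{\sigma_{l,h-1}})^2+(Z_{\sigma_{l+1}}-Z_{\sigma_l})^2.$$

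The martingale stopped at $\tau$ is bounded in $L^2$. Orthogonality of its increments, applied to each of the two partitions of $[0,\tau]$, gives

$$\mathbb E\sum_{l:\,\sigma_l<\tau}Q_l=2\,\mathbb EZ_\tau^2.$$

On an ascending leg, the phases at times $\sigma_{l,1},\dots,\sigma_{l,K}$ are entered by upward steps, so they index nonzero columns of $A_2$. Lemma 2.2 applies, with $z_h$ the increment of $Z$ from $\sigma_{l,h-1}$ to $\sigma_{l,h}$ and $\alpha_h$ the sum of $a(J_t)$ over $\sigma_{l,h-1}\le t<\sigma_{l,h}$. Summing over the ascending legs up to time $\tau$ and using (2.2), we get

$$(K-r)\,\mathbb EN\le2\,\mathbb E\sum_{t<\tau}|a(J_t)|+\frac2c\,\mathbb EZ_\tau^2\le\frac2c(4K-1+c/2)^2.$$

As $c\le(K+1)/2$, we have $4K-1+c/2\le17K/4$. Hence $\mathbb EN\le\frac{289}8(r+1)K/(K-r)$. The result follows from (2.1), because $\frac78(r+1)\ge1$. ∎

For the Riccati equation the early steps are controlled as well.

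**Theorem 2.4.** *For every $M$ as in (1.1), every $\theta\ge\theta_*$, and every $k\ge0$,*

$$\|W_k^{-1}\|\le\min\{16\cdot2^k,\ 53\min(m,n)+37\}.$$

*Proof.* In (1.2) an upward step preserves the phase, so it increases $Y_t$ by exactly $1$. Each ascending leg contains at least $K$ such steps. Lemma 2.1 with $c=0$ gives $K\,\mathbb EN\le(4K-1)^2$, and so $\|W_k^{-1}\|\le16K$.

Let $r=\min(m,n)$. If $16(K-r)\le37(r+1)$, then $16K\le53r+37$. Otherwise Theorem 2.3 gives

$$\|W_k^{-1}\|\le37(r+1)\Big(1+\frac r{K-r}\Big)\le37(r+1)+16r.\qquad∎$$

## 3. Sharpness of the upper bounds

The condition $r<2^k$ in Theorem 2.3 cannot be relaxed. Let the phases $1,\dots,2K$ be visited cyclically, with an upward step from each of the first $K$ and a downward step from each of the others. Modify phase $2K$ so that, with probability $\eta\in(0,1)$, it makes an upward step to phase $2$ instead. This triple is admissible, and $A_0$ and $A_2$ each have $K$ nonzero columns. From $(0,1)$, two legs lead back to $(0,1)$ with probability at least $1-\eta$. Thus $\|W_k^{-1}\|\ge1/\eta$.

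The triple (1.2) cannot produce such a rigid zigzag, but a cycle of many phases imitates one well enough to give the lower bound in (1.4).

**Theorem 3.1.** *For all $m,n\ge1$ and $k\ge0$ there is a matrix $M$ as in (1.1) such that, with $\theta=\theta_*$,*

$$\|W_k^{-1}\|\ge\tfrac1{100}\min(2^k,m,n).$$

*Proof.* Let $\mu=\min(K,m,n)$. By (2.1) we may assume that $\mu>100$. Choose an even $s\in\{\mu-2,\mu-1\}$ and put $\alpha=s/(3K)$.

Define a stochastic matrix $P^{(0)}$ by arranging $s$ up phases, followed by $s$ down phases, in a cycle. Each phase of the cycle is kept with probability $1-\alpha$ and passes to its successor with probability $\alpha$. Every remaining phase passes to the first phase of the cycle with probability $1$.

Start the chain (1.2) at level $0$ in up phase number $s/2+1$ of the cycle. Let $\xi_1,\xi_2,\dots$ be the levels of its successive peaks and troughs, one for each passage through the up or down half of the cycle.

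The number of upward steps during a stay in one up phase is geometric, with mean $1/\alpha$ and variance $(1+\alpha)/\alpha^2$. The number of steps taken from one down phase is geometric, with mean $1/\alpha$ and variance $(1-\alpha)/\alpha^2$. All the latter steps lower the level, except the one that leaves the down half. That exception is offset by the step that enters the down half.

It follows that $\mathbb E\xi_j=(-1)^{j-1}3K/2$, and that $\bar\xi_j=\xi_j-\mathbb E\xi_j$ is a sum of $j$ independent centered variables. Each has variance at most

$$s(1+\alpha)/\alpha^2=9K^2/s+3K\le12K^2/s.$$

Let $\nu$ be the first $j$ with $|\bar\xi_j|\ge K/2$, which is finite almost surely. Optional stopping and Fatou's lemma give

$$K^2/4\le\mathbb E\bar\xi_\nu^{\,2}\le(12K^2/s)\,\mathbb E\nu,$$

so $\mathbb E\nu\ge s/48$.

The levels $\xi_1,\dots,\xi_{\nu-1}$ lie alternately in $(K,2K)$ and $(-2K,-K)$, and the path is monotone between them. A leg ends at level $0$ between any two consecutive ones. Hence $1+N\ge\max(1,\nu-1)\ge\nu/2$, and (2.1) yields

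$$\|W_k^{-1}\|\ge s/96>\mu/100.$$

Finally, let $P=(1-\eta)P^{(0)}+\eta\Gamma$, where $\Gamma$ is the matrix of a cyclic permutation of all the phases. For $0<\eta<1$ the matrix $M=I-P$ is irreducible. It has $\theta_*=1$, since $P_{ii}=0$ for the phases outside the original cycle. The pivots at $\eta=0$ are nonsingular, so $W_k^{-1}$ is continuous there. The strict inequality therefore persists for small $\eta>0$. ∎

## 4. Near-breakdown of the shifted LR algorithm

We first express the shifted sequences through the unshifted ones. Let $M$ be as in (1.1), let $\theta\ge\theta_*$, and let $v\ge0$ with $v^Te=1$. Define

$$d_k^T=v^TL_0\cdots L_{k-1},\qquad\delta_k=d_k^Te,\qquad f_k^T=\sum_{j<k}d_j^TH_j.$$

Then $1=\delta_0\ge\delta_1\ge\cdots$ and $f_k^Te=1-\delta_k$. By Theorem 1.1(a), $\delta_k$ is the probability that the chain, started at level $0$ with phase distribution $v$, reaches level $1-K$ before level $1$. This is the scalar that decides breakdown in [5, 10].

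We always have $\delta_k>0$. Indeed, $A_0+A_1=\operatorname{diag}(I,\frac12I)P$ is irreducible and $A_0\ne0$, so from any phase the chain can descend arbitrarily far without an upward step. We may therefore put

$$w_k=d_k/\delta_k,\qquad R_k=I-ef_k^T,\qquad E_k=I-H_kew_k^T.$$

These matrices satisfy $R_ke=\delta_ke$ and $E_ke=L_ke$, and their inverses are

$$R_k^{-1}=I+\frac{ef_k^T}{\delta_k},\qquad E_k^{-1}=I+\frac{\delta_k}{\delta_{k+1}}H_kew_k^T.\tag{4.1}$$

The next theorem is a step-by-step counterpart of the low-rank relation between block Toeplitz matrices in [5]. It also removes the exceptional case from [10, Thm. 4.4].

**Theorem 4.1.** *For every $\theta\ge\theta_*$ and every $v\ge0$ with $v^Te=1$, the shifted algorithm is well defined, and*

$$\widehat W_k=R_kE_k^{-1}\,W_k\,E_{k+1}R_{k+1}^{-1},\tag{4.2}$$

$$\widehat G_k+ev^T=G_k+T_ke\,w_{k+1}^T.\tag{4.3}$$

*Proof.* Put $\Pi_k=I-ew_k^T$, $\widetilde L_k=E_k^{-1}L_k\Pi_k$, and $\widetilde H_k=E_k^{-1}H_k$. We prove by induction that

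$$\widehat L_k=R_k\widetilde L_kR_k^{-1},\qquad\widehat H_k=R_k\widetilde H_kR_k^{-1}.\tag{4.4}$$

This holds for $k=0$, because $R_0=I$ and $I-B_1=(I-A_1)E_0$. Note that $\widetilde L_ke=0$, so $\widetilde L_kR_j^{-1}=\widetilde L_k$ for every $j$.

Assume (4.4), drop the index $k$, and use primes for the index $k+1$. With $\beta=\delta'/\delta$ we have $w^TL=\beta w'^T$ and $w^THe=1-\beta$. Multiplication by $E$ then verifies that

$$\widetilde L=L+Hew'^T-ew^T=L\Pi'+e(w'-w)^T.\tag{4.5}$$

Since $\Pi e=0$ and $w^TL\Pi'=0$, it follows that $\Pi\widetilde L=L\Pi'$.

Let $V=I-ew^TH$. Then $R'=RV$, $EH=HV$, and $\widetilde LV=\widetilde L$. In particular $\widetilde H=HV^{-1}$, and so

$$E\widetilde L^2=L^2\Pi',\qquad E\widetilde H^2=H^2V^{-1}.\tag{4.6}$$

Furthermore,

$$\begin{aligned}E(I-\widetilde L\widetilde H-\widetilde H\widetilde L)V&=EV-L\Pi H-H\widetilde L\\&=(I-Hew^T-Lew^TH)-(LH-Lew^TH)\\&\qquad-(HL+H^2ew'^T-Hew^T)\\&=W-H^2ew'^T=WE'.\end{aligned}$$

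Together with (4.4) this proves (4.2), so $\widehat W$ is nonsingular. By (4.2) and (4.6),

$$\widehat L'=R'E'^{-1}L'\Pi'R^{-1},\qquad\widehat H'=R'E'^{-1}H'V^{-1}R^{-1}.$$

These are the identities (4.4) for $k+1$.

Finally, $\widehat H_k=R_kH_kR_{k+1}^{-1}$, whence $\widehat T_k=T_kR_{k+1}^{-1}$. By (4.5), identity (4.3) holds for $k=0$, and

$$\widehat G_{k+1}-\widehat G_k=T_k\widetilde L_{k+1}=(G_{k+1}-G_k)+T_{k+1}ew_{k+2}^T-T_kew_{k+1}^T.$$

Thus (4.3) holds for all $k$. ∎

### 4.1. Case $u_1^Te\ge u_2^Te$

We begin with a quantitative form of the theorem of Guo and Higham.

**Theorem 4.2.** *Assume that $u_1^Te\ge u_2^Te$, $\theta\ge\theta_*$, and $v=(p^T\ 0)^T$ with $p_*=\min_ip_i>0$. Put $\omega=53\min(m,n)+37$. Then $\delta_k\ge p_*2^{-k}$, and*

$$\|\widehat W_k^{-1}\|\le32\,\omega\,p_*^{-1}\,2^k,\qquad\kappa(\widehat W_k)\le1024\,\omega\,p_*^{-2}\,4^k.$$

*Proof.* Let $b$ be the vector equal to $-1$ on down phases and $1$ on up phases. Its mean $\bar b$ under the stationary distribution of $P$ is nonpositive. A solution $h$ of $(I-P)h=b-\bar be$ therefore satisfies $h\ge Ph+b$. Put

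$$Y_t=X_t+h(J_t)+\mathbf 1\{J_t\text{ is a down phase}\}.\tag{4.7}$$

By (1.2), the expected increment of $Y_t$ from phase $i$ is $(Ph-h+b)_i$ for a down phase, and half of this expression for an up phase. Thus $Y_t$ is a supermartingale.

Every up phase $j$ has $h_j\ge1+\min h$. Hence $h$ attains its minimum at a down phase $i$, and from $(0,i)$ we have $Y_t-Y_0\ge X_t$. Let $\pi$ be the probability of reaching $1-K$ before $1$ from this state. Optional stopping gives $(1-\pi)-(K-1)\pi\le0$. So $\pi\ge1/K$ and $\delta_k\ge p_*/K$.

The norms of $R_k$, $E_k$, and $W_k$ are at most $2$. By (4.1), $\|R_k^{-1}\|=1/\delta_k$ and $\|E_k^{-1}\|\le2\delta_k/\delta_{k+1}$. Now (4.2) and Theorem 2.4 give

$$\|\widehat W_k\|\le\frac{16\,\delta_k}{\delta_{k+1}^2},\qquad\|\widehat W_k^{-1}\|\le\frac{8\omega\,\delta_{k+1}}{\delta_k\delta_{k+2}}.$$

Hence $\|\widehat W_k^{-1}\|\le8\omega/\delta_{k+2}$ and $\kappa(\widehat W_k)\le128\omega/(\delta_{k+1}\delta_{k+2})$, and the stated bounds follow. ∎

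The powers of $2$ in Theorem 4.2 cannot be removed. For $0<\epsilon\le\frac12$ and $\eta=\epsilon^4$, take $m=n=2$ and

$$M=\begin{bmatrix}1&0&-1&0\\0&1-\epsilon+\eta&-\eta&-(1-\epsilon)\\-(1-\epsilon)&-\eta&1-\epsilon+\eta&0\\0&-1&0&1\end{bmatrix}.\tag{4.8}$$

This matrix is irreducible and has $\theta_*=1$. Its left null vector is $(1-\epsilon,1,1,1-\epsilon)$, so it is critical. It joins two nearly critical problems of opposite drift. It is known that a single shift can leave convergence slow when several eigenvalues are near zero [15]. The next theorem shows that the shift can also make the pivots nearly singular.

**Theorem 4.3.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $M$ be given by (4.8) with $\epsilon\le\epsilon_0$. Take any $\theta\ge1$ and any $v\ge0$ with $v^Te=1$, and define $k$ by $1\le2^k\epsilon/\theta<2$. Then*

(a) *$\|\widehat W_k\|\ge c/\epsilon$ and $\|\widehat W_k^{-1}\|\ge c/\epsilon$;*

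(b) *$\|\widehat S_j-S\|\ge c\epsilon$ for $j=0,\dots,k$.*

*Proof.* Put $\lambda=K\epsilon/\theta\in[1,2)$. All constants in $O(\cdot)$ below are absolute.

*The decoupled chain.* First replace $\eta$ by $0$. The chain splits into the pairs of phases $\{1,3\}$ and $\{2,4\}$. Within a pair, let $\alpha$ and $\beta$ be the entries of $P$ from down to up and from up to down. Thus $(\alpha,\beta)=(1,1-\epsilon)/\theta$ for the first pair and $(1-\epsilon,1)/\theta$ for the second. With $z=1+\beta-\alpha$, the function

$$\psi(x,\text{down})=\alpha z^{x+1},\qquad\psi(x,\text{up})=\beta z^x$$

is harmonic for the chain, by direct substitution in (1.2). New minima of the level are reached in the down phase and new maxima in the up phase. For integers $a,b\ge1$, the probability of reaching $-a$ before $b$ from $(0,i)$ is therefore

$$\frac{\beta z^b-\psi(0,i)}{\beta z^b-\alpha z^{1-a}}.\tag{4.9}$$

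Here $\theta\alpha$, $\theta\beta$, and $z$ are $1+O(\epsilon)$. Also $z^K=\exp(\mp\lambda)+O(\epsilon)$, with the upper sign for the first pair.

*The effect of $\eta$.* In (4.7) take $h=0$ on the down phase of a pair and $h=2/(\alpha+\beta)$ on its up phase. The expected increments of $Y_t$ are $(\alpha-\beta)/(\alpha+\beta)$ and half of this. They have the same sign and modulus at least $\epsilon/4$. Until the level leaves $(-4K,4K)$, we have $|Y_t-Y_0|=O(\theta/\epsilon)$. So the decoupled chain leaves this interval in expected time $O(\theta/\epsilon^2)$.

Restoring $\eta=\epsilon^4$ changes each transition law by at most $\epsilon^4/\theta$ in total variation. The two chains can thus be coupled to agree up to this exit time, except with probability $O(\epsilon^2)$.

*Proof of* (a). Formula (4.9) with $a=K-1$ and $b=1$ is $O(\epsilon)$ for all four phases. Hence

$$\delta_{k+1}\le\delta_k=O(\epsilon).\tag{4.10}$$

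With $a=b=K$ it shows that the leading $2\times2$ block of $L_k$ is $\operatorname{diag}(\pi_1,\pi_2)+O(\epsilon)$, where $\pi_1=1/(1+\exp\lambda)$ and $\pi_2=1-\pi_1$. The last two columns of $L_k$ vanish. For $x=L_ke$ and $y=L_k^2e$ we obtain

$$\Delta:=x_1y_2-x_2y_1=\pi_1\pi_2(\pi_2-\pi_1)+O(\epsilon).$$

For small $\epsilon$, this is bounded below by a positive absolute constant. The determinant $\Delta$ is unchanged when a multiple of one vector is subtracted from the other, and $0\le x,y\le e$. Therefore

$$\|x-ty\|\ge\Delta/2,\qquad\|y-tx\|\ge\Delta/2\qquad\text{for all real }t.\tag{4.11}$$

Write (4.2) as

$$E_kR_k^{-1}\widehat W_k=W_kE_{k+1}R_{k+1}^{-1}.\tag{4.12}$$

We have $E_ke=x$ and $W_kE_{k+1}e=y$. Moreover, $R_j^{-1}$ changes any vector by a multiple of $e$. Applying (4.12) to $\widehat W_k^{-1}e$ and to $e$ thus gives scalars $t,t'$ with

$$x/\delta_k=W_kE_{k+1}\widehat W_k^{-1}e+ty,\qquad E_k\widehat W_ke+t'x=y/\delta_{k+1}.$$

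By (4.11),

$$\|\widehat W_k^{-1}\|\ge\frac{\Delta}{8\delta_k},\qquad\|\widehat W_k\|\ge\frac{\Delta}{4\delta_{k+1}}.$$

Now (a) follows from (4.10).

*Proof of* (b). Let $\ell=2^{j+1}\le2K$. By (4.3) and Theorem 1.1(c), $S-\widehat S_j$ is the $(2,1)$ block of $T_j(G^\ell-ew_{j+1}^T)$.

For $i=3,4$, row $i$ of $T_j$ equals $t_i$ times the $i$th unit row vector, up to $O(\epsilon^2)$. Here $t_i$ is the probability that the decoupled chain reaches $\ell-1$ before $-1$ from $(0,i)$. By (4.9),

$$t_i\ge\frac{\beta-\alpha}{\beta z^{2K}-\alpha}\ge c_1\epsilon$$

for an absolute constant $c_1>0$.

Put $\zeta=\exp(-2\lambda)$. Reaching $-2K$ before $4K$ entails reaching $-\ell$ before $4K$. So (4.9) and the coupling give

$$(G^\ell)_{31}\ge\frac{\zeta+\zeta^2}{1+\zeta+\zeta^2}-O(\epsilon),\qquad(G^\ell)_{41}\le1-(G^\ell)_{42}\le\frac{\zeta^2}{1+\zeta+\zeta^2}+O(\epsilon).$$

These two entries differ by at least $\zeta/3-O(\epsilon)$. One of them therefore differs from the first entry of $w_{j+1}$ by at least $\zeta/6-O(\epsilon)$. The corresponding entry of $S-\widehat S_j$ has modulus at least $c_1\epsilon\zeta/6-O(\epsilon^2)$. Since $\zeta\ge\exp(-4)$, this proves (b). ∎

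Part (b) shows that the nearly singular pivot must be inverted if an error below $c\epsilon$ is required. Taking $\theta=1$ and $\epsilon=2^{-k}$, and comparing with Theorem 4.2, gives the exact orders of growth.

**Corollary 4.4.** *Let $m=n=2$ and $\theta=\theta_*$, and fix $v=(p^T\ 0)^T$ with $p>0$ and $p^Te=1$. As $k\to\infty$, the suprema of $\|\widehat W_k^{-1}\|$ and $\kappa(\widehat W_k)$ over all $M$ with $u_1^Te\ge u_2^Te$ are $\Theta(2^k)$ and $\Theta(4^k)$, respectively.*

The ill-conditioned pivots can be avoided without giving up the acceleration. Run the unshifted algorithm, update

$$w_0=v,\qquad w_{k+1}^T=\frac{w_k^TL_k}{w_k^TL_ke},$$

and return the $(2,1)$ block of $G_k+T_kew_{k+1}^T$. By (4.3) this is exactly $\widehat S_k$. The extra work is $O((m+n)^2)$ operations per step, with no subtractions. By Theorem 2.4, every pivot $W_k$ has condition number at most $106\min(m,n)+74$.

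### 4.2. Case $u_1^Te<u_2^Te$

In this case the procedure of [10, sect. 4.2] applies the shifted algorithm to the equation associated with

$$M'=\begin{bmatrix}U_2^{-1}A^TU_2&-U_2^{-1}C^TU_1\\-U_1^{-1}B^TU_2&U_1^{-1}D^TU_1\end{bmatrix},\qquad U_i=\operatorname{diag}(u_i).$$

Its minimal solution $S'$ is stochastic, and $S=U_2^{-1}S'^TU_1$. The approximation returned is $\check S_k=U_2^{-1}(\widehat S_k')^TU_1$. Here primes refer to the transformed problem.

The shift improves the asymptotic convergence bound, but it need not reduce the number of steps. For $n=1$, $m=2$, and $0<\eta\le\frac12$, let

$$M=\begin{bmatrix}1+\eta^2&-1&-\eta^2\\-\frac12&\frac12&0\\-\eta&0&\eta\end{bmatrix},\qquad\text{so that}\qquad M'=\begin{bmatrix}\frac12&0&-\frac12\\0&\eta&-\eta\\-1&-\eta^2&1+\eta^2\end{bmatrix}.$$

The left null vector of $M$ is $(1,2,\eta)$.

**Proposition 4.5.** *For this $M$, let $\theta_*\le\theta\le2$, and use a shift vector $(p_1,p_2,0)^T\ge0$ with $p_1+p_2=1$ for $M'$. Then, for all $k\ge0$,*

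$$\|S_k-S\|\le(3/4)^{2^{k+1}-1},\qquad\|\check S_k-S\|\ge\frac{p_2}{\eta}\,16^{-2^k}-1.$$

*Proof.* Write $S=(s_1,s_2)^T\le e$. The identity $S'e=e$ reads $2s_1+\eta s_2=1$, so $s_1\le\frac12$ and $D-CS\ge\frac12$. By (1.3), $G^{2K}=\rho^{2K-1}G$, where $0\le\rho=1-(D-CS)/\theta\le\frac34$. Theorem 1.1(c) now gives the first bound.

For the transformed problem, the path consisting of $2K-1$ upward steps gives $(T_k'e)_3\ge4^{-K}$. The path that stays in phase $2$ for $2K-1$ steps gives

$$(w_{k+1}')_2\ge(d_{k+1}')_2\ge p_2(1-\eta/\theta)^{2K-1}\ge p_24^{-K}.$$

By (4.3), the second entry of $\widehat S_k'$ is at least $p_216^{-K}$. The second entry of $\check S_k$ is this entry divided by $\eta$, whereas $s_2\le1$. ∎

Thus, for fixed $p>0$, the number of shifted steps needed to bring the error below $1$ is unbounded as $\eta\to0$: it is at least $\log_2\log_2(1/\eta)-O(1)$. The unshifted approximation $S_6$ has error below $10^{-15}$ for every $\eta$ in the family.

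## 5. Conclusions

For the Riccati equation (1.1), the worst case of $\|W_k^{-1}\|$ in the unshifted LR algorithm has order $\min(2^k,m,n)$, with no dependence on the drift or on the sizes of the entries. The best constants in (1.4) remain open.

For the shifted algorithm, freedom from breakdown cannot be strengthened to a bound depending only on the dimensions, however $v\ge0$ and $\theta\ge\theta_*$ are chosen. Formula (4.3) yields the shifted approximations from the unshifted pivots.

All these statements concern the matrices generated in exact arithmetic. A rounding error analysis of (4.3) would also have to account for the preservation of row sums, as the perturbation theory in [10] shows, and we have not carried one out.

## References

[1] D. Aldous and L. Shepp, *The least variable phase type distribution is Erlang*, Comm. Statist. Stochastic Models, 3 (1987), pp. 467–473.

[2] P. Amodio and F. Mazzia, *Backward error analysis of cyclic reduction for the solution of tridiagonal systems*, Math. Comp., 62 (1994), pp. 601–617.

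[3] S. Asmussen, *Applied Probability and Queues*, 2nd ed., Springer, New York, 2003.

[4] D. A. Bini, G. Latouche, and B. Meini, *Shift techniques for quasi-birth and death processes: Canonical factorizations and matrix equations*, arXiv:1601.07717, 2016.

[5] D. A. Bini, B. Meini, and I. M. Spitkovsky, *Shift techniques and canonical factorizations in the solution of M/G/1-type Markov chains*, Stoch. Models, 21 (2005), pp. 279–302.

[6] E. B. Dynkin, *Game variant of a problem on optimal stopping*, Soviet Math. Dokl., 10 (1969), pp. 270–274.

[7] G. Gu, W. Li, and R.-C. Li, *Highly accurate Latouche–Ramaswami logarithmic reduction algorithm for quasi-birth-and-death process*, J. Math. Study, 55 (2022), pp. 180–194.

[8] C.-H. Guo, *Convergence analysis of the Latouche–Ramaswami algorithm for null recurrent quasi-birth-death processes*, SIAM J. Matrix Anal. Appl., 23 (2002), pp. 744–760.

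[9] C.-H. Guo, *Efficient methods for solving a nonsymmetric algebraic Riccati equation arising in stochastic fluid models*, J. Comput. Appl. Math., 192 (2006), pp. 353–373.

[10] C.-H. Guo and N. J. Higham, *Iterative solution of a nonsymmetric algebraic Riccati equation*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 396–412.

[11] C.-H. Guo, B. Iannazzo, and B. Meini, *On the doubling algorithm for a (shifted) nonsymmetric algebraic Riccati equation*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 1083–1100.

[12] C. He, B. Meini, and N. H. Rhee, *A shifted cyclic reduction algorithm for quasi-birth-death problems*, SIAM J. Matrix Anal. Appl., 23 (2001), pp. 673–691.

[13] D. Heller, *Some aspects of the cyclic reduction algorithm for block tridiagonal linear systems*, SIAM J. Numer. Anal., 13 (1976), pp. 484–496.

[14] B. Iannazzo, M. Najafi Kalyani, and F. Poloni, *The mmatrix toolbox: Componentwise accurate algorithms for M-matrices with triplet representation*, arXiv:2607.05437, 2026.

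[15] B. Iannazzo and F. Poloni, *A subspace shift technique for nonsymmetric algebraic Riccati equations*, arXiv:1011.1363, 2010.

[16] G. Latouche and V. Ramaswami, *A logarithmic reduction algorithm for quasi-birth-death processes*, J. Appl. Probab., 30 (1993), pp. 650–674.

[17] V. Ramaswami, *Matrix analytic methods for stochastic fluid flows*, in Proceedings of the 16th International Teletraffic Congress, Elsevier, 1999, pp. 1019–1030.

[18] M. Telek, *The minimal coefficient of variation of discrete phase type distributions*, in Advances in Algorithmic Methods for Stochastic Models, Notable Publications, 2000, pp. 391–400.

[19] Q. Ye, *On Latouche–Ramaswami's logarithmic reduction algorithm for quasi-birth-and-death processes*, Stoch. Models, 18 (2002), pp. 449–467.
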